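# A quantum memory threshold for the finite size effect in QKD with Pauli noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimation by two-universal hashing removes the large finite size corrections from the key length of QKD, but it processes all $n$ qubits jointly. This paper bounds, from both sides, the quantum memory needed to remove these corrections. The setting is i.i.d. Pauli noise with positive hashing rate, variable length keys, security level $\epsilon=n^{-a}$ with $a\ge1$, and protocols in which Alice measures without feedback from Bob.

Suppose the noise has full support and post-processing is standard: Bob learns the whole raw key, and each bit sent costs one bit of key. Then the best expected key length falls short of the hashing bound by $\Theta(\sqrt{n\log(1/\epsilon)})$ for every constant memory size, and by only $O(\log(1/\epsilon))$ with $O(\log n)$ qubits. For independent bit and phase flips at any rate from 4.5% to 11%, the loss changes from polynomial to logarithmic at $(1+o(1))\log_2 n/(2\theta)$ qubits, where the Rényi entropy of order $1/(1+\theta)$ of the noise equals one.

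For depolarizing noise whose axis is reported to Bob, the square root loss holds for arbitrary two-way post-processing, relative to the secret key capacity. In that case $\Theta(\log n)$ qubits are necessary and sufficient for a polylogarithmic loss.

## 1 Introduction

### 1.1 Motivation

A QKD protocol that uses $n$ pairs of qubits typically produces fewer secret bits than $n$ times its asymptotic rate. In the usual analyses of protocols that measure one qubit at a time, the deficit grows at least as fast as $\sqrt n$. Much work has gone into reducing it, for example [2, 3, 4].

Ostrev [1] showed that a different quantum phase changes the order of the deficit. His protocol estimates errors by two-universal hashing. For a given number of tolerated errors, it loses only $O(\log(1/\epsilon))$ bits at security level $\epsilon$. The price is that each party holds and processes $n$ qubits together. The first open problem in [1] asks how the complexity of the quantum phase trades against performance, and whether a simpler quantum phase would do.

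The comparison in [1] concerns one single qubit protocol under one security proof. It leaves open whether a better single qubit protocol could avoid the deficit. It also leaves open whether anything much smaller than an $n$ qubit processor can. The present paper studies both questions, with complexity measured by quantum memory.

### 1.2 Contributions

Suppose that Alice receives her qubits one at a time and keeps at most $m$ qubits between arrivals. Her operations are otherwise arbitrary, but they do not depend on messages from Bob. Security is required against all attacks. Performance is evaluated on an honest i.i.d. source with hashing rate $R>0$. The *loss* of a protocol is $nR$ minus the expected net key length.

Two cases are treated.

1. The source has Pauli errors with a distribution $\mu$ of full support, and post-processing is standard (Definition 3).
2. The source is *heralded*: each pair is dephased about a random axis, and Bob is told the axis. Here $R$ is the secret key capacity, and post-processing is arbitrary.

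Logarithms are to base two. Write $s=\log(1/\epsilon)$ and assume $2^{-n}\le\epsilon\le1/n$. Define $\theta>0$ by the Rényi entropy equation $H_{1/(1+\theta)}(\mu)=1$, and take any $\theta'\in(0,1]$ with $\theta'<\theta$. For large $n$, Theorems 1 and 2 give the following bounds, with positive constants $c,C$.

| Case | Every protocol loses at least | Some protocol loses at most |
|---|---|---|
| Pauli source, standard post-processing | $c\,2^{-\theta m}(m+2)^{-C}\sqrt{ns}-Cs$ | $C\min\{\sqrt{ns},\,n4^{-\theta' m}\}+Cs$ |
| Heralded source, any post-processing | $2^{-C(m+1)}\sqrt{ns}-Cs$ | $C\min\{\sqrt{ns},\,n4^{-m}\log^2n\}+Cs\log n$ |

The lower bounds allow Bob an unlimited quantum computer. The upper bounds use $m$ qubits of memory on each side.

Within these two cases, and for inverse polynomial $\epsilon$, there are three consequences.

- With constant memory the optimal loss is $\Theta(\sqrt{ns})$. No choice of measurement or security proof avoids it.
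- Logarithmic memory reduces the loss to $O(s)$ in the first case, which is the order attained in [1] with $n$ qubits, and to $O(s\log n)$ in the second.
- In the first case with $\theta\le1$, the necessary and the sufficient memory both equal $\log n/(2\theta)$ to leading order. At the 4.51% error rate of the satellite example in [1], this is about $\frac12\log n$ qubits.

The lower bound rests on the surprisal $\iota$ of the error pattern. A secure key can hardly ever be much longer than $n-\iota$, so a small loss requires an accurate estimate of $\iota$. The main step shows that a receiver who can estimate $\iota$ on a stretch of qubits can also find every error there. Small memory makes this impossible with some probability on each stretch. The residual uncertainty accumulates along the stream, and an argument from complex analysis converts it into lost key.

### 1.3 Related work

The closest work is [1], which builds on the hashing method of [5].

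Converse bounds with a $\sqrt n$ term are known for fixed length reconciliation [6], for privacy amplification of a given i.i.d. state [7], and for fixed length key generation [8, 9]. They either fix the measurement or apply equally to protocols with unlimited memory, so they give no trade-off with memory. The same is true of the second order optimization of BB84 in [3]. Variable length keys [10] are used here because they remove the separate cost of fixing the key length before the number of errors is known.

Convolutional stabilizer codes and their use for entanglement distillation appear in [11, 12]. Streaming entanglement concentration with logarithmic memory is known for pure states [13]. The exponent $\theta$, and the decomposition of an undetected error into excursions, are modelled on the classical theory of convolutional codes [14]. QKD needs more than decoding of honest noise, since the estimate must be valid for every error Eve may choose. Proposition 3 provides this.

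Several other ingredients are borrowed. The passage from a classical confidence bound to quantum security follows [15]. Reconciliation with a growing hash follows [8], and the short seed comes from Newman's argument [16]. Proposition 4 is a variable length form of the quantum Hamming bound and of the relative entropy bound on secret key [17, 9]. The $O(\sqrt{ns})$ upper bound is of the familiar order and is included to show tightness.

### 1.4 Structure of the paper

Section 2 defines the protocols and sources and collects tools. Section 3 presents the protocol and proves the upper bounds. Section 4 proves the lower bounds. Section 5 derives the threshold and compares with [1]. Section 6 lists open problems.

## 2 Preliminaries

Throughout, $n$ is sufficiently large and $\log n\le s\le n$. The positive constants $c,C$ may change from line to line. They, and the meaning of "sufficiently large", depend only on the source and on $\theta'$.

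### 2.1 Protocols, security and memory

Alice and Bob each receive $n$ qubits in a state chosen by Eve. Bob may also receive a classical string $f$. They have an authenticated public channel, public randomness, and a shared secret *seed* of $k_0\ge0$ bits.

The transcript determines a length $\ell\ge0$, and each party outputs $\ell$ bits. Length zero means abort. The *net length* $L$ is $\ell$ minus the number of previously shared secret bits used. To prevent rare events from dominating expectations, require $L\le n$, and require that $\ell$ and the number of shared bits used are at most $n^2$.

**Definition 1.** A protocol is *$\epsilon$ secure* if, on every input, its output is within trace distance $\epsilon$ of the ideal output. The ideal output is obtained by replacing both keys with the same fresh uniform string of length $\ell$, leaving the transcript and Eve's system unchanged.

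**Definition 2.** Alice has *memory $m$* if she processes her qubits in order, as follows, before hearing any message that depends on what Bob received. On each arrival she applies an instrument to the new qubit and the qubits she has kept. She records the outcome and keeps at most $m$ qubits, and none after the last arrival. The instruments may depend on the seed, public randomness and earlier outcomes, and they have one Kraus operator per outcome. The list $x$ of outcomes is her *raw key*.

In a general protocol, this is followed by any finite two-way public discussion, during which Bob performs arbitrary quantum operations. The condition on Kraus operators is then no restriction, because Alice can ignore part of her record.

**Definition 3.** Post-processing is *standard* if it has the following form. Alice sends bits computed from $x$, encrypted with a one-time pad, until Bob tells her to stop. Bob then announces $\ell$ and forms an estimate $x'$. The parties apply the same function to $x$ and $x'$ to obtain their keys. All these functions may depend on the seed and public randomness, and the last one also on the announced lengths. It is required that $\Pr(\ell>0,\ x'\ne x)\le\epsilon$ on every input. If $k$ bits were sent, then $L=\ell-k-k_0$.

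This expresses the usual accounting, in which the length of the reconciliation message is subtracted from the entropy of the raw key. A standard protocol becomes a general one if the pad is included in the seed and its unused part is appended to the output.

### 2.2 The Bell basis and the two sources

Label the Pauli matrices by the additive group $\mathsf P=\{0,X,Y,Z\}\cong\mathbb F_2^2$. For $e\in\mathsf P^n$, let $\sigma_e$ be the corresponding Hermitian Pauli operator. The Bell basis is $|\Phi_e\rangle=(\mathbf 1\otimes\sigma_e)|\Phi\rangle$, where $|\Phi\rangle=2^{-n/2}\sum_z|zz\rangle$.

An honest source emits $\Phi_e$, with the positions independent and identically distributed.

- **Pauli source.** Each $e_j$ has distribution $\mu$, where $\mu$ has full support and $H(\mu)<1$. The string $f$ is empty, and $R=1-H(\mu)$.
- **Heralded source.** Each $f_j$ is uniform on $\{X,Y,Z\}$. Then $e_j=f_j$ with probability $\delta\in(0,1/2)$, and $e_j=0$ otherwise. Here $R=1-h(\delta)$, where $h$ is the binary entropy.

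Without $f$, the heralded source is ordinary depolarizing noise. For both sources, define the *surprisal*
$$\iota(e)=-\log\Pr(e\mid f).$$
It is a sum of $n$ independent bounded terms, and $\mathbb E\iota=n(1-R)$.

For a Pauli source, $H_\alpha(\mu)=\frac1{1-\alpha}\log\sum_v\mu(v)^\alpha$ decreases strictly from $2$ to $H(\mu)$ as $\alpha$ goes from $0$ to $1$. So $\theta$ is well defined.

### 2.3 Tools

The following known facts are used.

**(T1) Leftover hashing [18, Section 5.5].** Let $X$ be classical and $\rho_{XE}\le2^{-r}\mathbf 1\otimes\omega_E$. A two-universal hash of $X$ to $\ell$ bits is within trace distance $\frac12(2^{\ell-r}\operatorname{tr}\rho\operatorname{tr}\omega)^{1/2}$ of a uniform string independent of $E$ and of the hash function.

**(T2) Quantum union bound [19].** Suppose each of several projective measurements, applied alone to a state, gives a designated outcome with probability $1-p_i$. Applied in sequence, they all do so with probability at least $1-4\sum_ip_i$.

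**(T3) Diamond norm [20, Section 3.3].** For a linear map $\mathcal T$ on operators on $\mathbb C^r$, the norm $\|\mathcal T\|_\diamond$ is the maximum of $\|(\mathcal T\otimes\mathrm{id}_r)(|\psi\rangle\langle\psi'|)\|_1$ over unit vectors. It bounds the induced trace norm and is multiplicative under tensor products.

**(T4) Fidelity.** For positive operators, $F(A,B)=\|\sqrt A\sqrt B\|_1$ satisfies $\|A-B\|_1\ge\operatorname{tr}A+\operatorname{tr}B-2F(A,B)$, by the Powers–Størmer inequality. Also $\operatorname{tr}\sqrt{A+B}\le\operatorname{tr}\sqrt A+\operatorname{tr}\sqrt B$.

The last tool says that a nonnegative random variable with a small characteristic function stays away from zero.

**Lemma 1.** Let $W\ge0$ be a bounded random variable and let $\tau>0$. If $|\mathbb Ee^{itW}|\le e^{-s/5}$ for $\tau/2\le|t|\le\tau$, then $\mathbb Ee^{-\tau W}\le e^{-s/25}$.

*Proof.* The function $\phi(z)=\mathbb Ee^{izW}$ is entire, and $|\phi|\le1$ on the closed upper half-plane. The Poisson–Jensen inequality for bounded analytic functions [21, Chapter II] gives
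$$\ln\phi(i\tau)\le\frac1\pi\int_{-\infty}^\infty\frac{\tau}{t^2+\tau^2}\ln|\phi(t)|\,dt .$$
The integrand is nonpositive. The kernel gives the set $\tau/2\le|t|\le\tau$ the mass $\frac2\pi(\arctan1-\arctan\frac12)>\frac15$. ∎

## 3 The streaming protocol and its key length

The protocol assigns a finite cost to every error, including errors that the honest source never makes. For a Pauli source put $q_j=\mu$. For the heralded source put $q_j=(1-1/n)\Pr(\cdot\mid f_j)+1/(4n)$. Define
$$J_j=-\log q_j,\qquad J(e)=\sum_jJ_j(e_j),\qquad b=\max_{j,v}J_j(v).$$
Then $\mathbb EJ\le n(1-R)+2$. Moreover $b=O(1)$ for a Pauli source and $b=O(\log n)$ for the heralded source.

For a Clifford unitary $U$, let $y_U(e)\in\mathbb F_2^n$ be the bit flip part of $U\sigma_eU^\dagger$. This is linear in $e$. Since
$$(\bar U\otimes U)\Phi_e=(\mathbf 1\otimes U\sigma_eU^\dagger)\Phi,$$
computational basis measurements of this state give a uniform string $x$ to Alice and $x+y_U(e)$ to Bob.

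The protocol is specified by a public list of $2^{k_0}$ Clifford unitaries and a function $\kappa(U,f,y)$, which serves as an upper estimate of $J(e)$. Given $U$ and $f$, put
$$Q(y)=\sum_{e:\,y_U(e)=y}2^{-J(e)},\qquad \mathcal L(y)=\{e: y_U(e)=y,\ J(e)\le\kappa(U,f,y)\}.$$
Let $\operatorname{rk}(y)$ be the position of $y$ in decreasing order of $Q$. Then $\operatorname{rk}(y)\le1/Q(y)$.

1. The seed selects $U$ from the list. Alice applies $\bar U$ and Bob applies $U$. They measure, obtaining $x$ and $x+y$. Nothing is announced until all qubits have arrived.
2. Alice sends encrypted parities of $x$ on publicly chosen uniformly random subsets. Bob stops her at the first $k$ for which some $y'$ with $\operatorname{rk}(y')\le2^{k-\lceil3s\rceil}$ makes $x'=(x+y)+y'$ agree with all $k$ parities.
3. Bob announces $\ell=\max\{0,\lfloor n-\log|\mathcal L(y')|-4s\rfloor\}$, or $\ell=0$ if $\mathcal L(y')$ is empty.
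4. They hash $x$ and $x'$ to $\ell$ bits with a public two-universal function.

The unitaries come from one of two ensembles. The *product ensemble* applies an independent uniform Clifford gate to each qubit and needs no memory. The *streaming ensemble* keeps qubits $1,\dots,m$ as memory. For $j=m+1,\dots,n$, it applies an independent uniform Clifford gate to the memory and qubit $j$, after which qubit $j$ is measured at once. The memory is measured last.

**Theorem 1.** For each source, all large $n$, all $2^{-n}\le\epsilon\le1/n$ and all $m\ge0$, there is an $\epsilon$ secure standard protocol in which both parties have memory $m$, with the following loss.

1. For a Pauli source and any fixed $\theta'\in(0,1]$ with $\theta'<\theta$,
$$nR-\mathbb EL\le C\min\{\sqrt{ns},\ n4^{-\theta'm}\}+Cs .$$
2. For the heralded source,
$$nR-\mathbb EL\le C\min\{\sqrt{ns},\ n4^{-m}\log^2n\}+Cs\log n .$$

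### 3.1 Proof of Theorem 1

The first proposition reduces the theorem to a classical estimation problem.

**Proposition 1.** Let $U$ be a random Clifford unitary. Suppose functions $\kappa$ and $\kappa^*\ge0$ satisfy, for every $f$ and every $e\in\mathsf P^n$,
$$\Pr_U\big(J(e)\le\kappa(U,f,y_U(e))\le\kappa^*(f,e)\big)\ge1-\epsilon^4. \tag{1}$$
Then there is a list of values of $U$ for which the protocol is standard and $\epsilon$ secure, and $\mathbb EL\ge n-\mathbb E\kappa^*-Cs$ on the honest source.

*Proof.* Take $k_0=\lceil\log(8n)+4s\rceil$ and sample the entries of the list independently. For fixed $(f,e)$, the Chernoff bound shows that the event in (1) fails for more than a fraction $2\epsilon^4$ of the list with probability at most $e^{-8n/3}$. There are at most $12^n<e^{8n/3}$ pairs $(f,e)$. Fix a list for which the failing fraction is at most $2\epsilon^4$ for all of them.

In step 2, the true $y$ qualifies at time $k(y)=\lceil3s\rceil+\lceil\log\operatorname{rk}(y)\rceil$. A wrong string qualifies at or before that time with probability at most $(n+1)2^{-3s}\le2\epsilon^2$. So the protocol is standard. At a cost of $2\epsilon^2$ in trace distance, assume $y'=y$ and $k=k(y)$.

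For security, fix $f$ and write the purified input as $\sum_e|\Phi_e\rangle|\chi_e\rangle$. It is independent of the seed. For each seed, delete the terms with $e\notin\mathcal L(y_U(e))$. The mean deleted weight is at most $2\epsilon^4$, so the mean change in trace distance is at most $\sqrt2\,\epsilon^2$.

Give Eve the seed and $y$. For outcome $x$, her vector is $2^{-n/2}$ times a sum of the vectors $\chi_e$, $e\in\mathcal L(y)$, with coefficients of modulus one. By Cauchy–Schwarz, her operator is at most
$$2^{-n}|\mathcal L(y)|\sum_{e\in\mathcal L(y)}|\chi_e\rangle\langle\chi_e| .$$
The ciphertext is independent of $x$, and $k,\ell$ are determined by what she has been given. Apply (T1) for each $y$ with $\ell>0$ and sum. The resulting distance from ideal is at most $\epsilon^2/2$. Each of the two earlier approximations affects both the real and the ideal output, so the total is at most $8\epsilon^2\le\epsilon$.

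Finally, each member of $\mathcal L(y)$ contributes at least $2^{-\kappa}$ to $Q(y)$. Hence $|\mathcal L(y)|\le2^\kappa Q(y)$, while $k(y)\le\log(1/Q(y))+3s+2$. Therefore $L\ge n-\kappa^*-Cs$ whenever the event in (1) holds and step 2 succeeds. The remaining cases have probability $O(\epsilon^2)$, and $L\ge-Cn$ always. ∎

**Proposition 2.** The product ensemble satisfies (1) with $\mathbb E\kappa^*\le\mathbb EJ+C\sqrt{ns}+Cbs$.

*Proof.* At position $j$, the bit $y_j$ determines the set $\{e_j,e_j+a_j\}$, where the $a_j$ are independent and uniform on $\{X,Y,Z\}$. For any function $G$ on $\mathsf P$, the observable quantity
$$\tfrac32\big(G(e_j)+G(e_j+a_j)\big)-\tfrac12\sum_vG(v)$$
has mean $G(e_j)$.

For a Pauli source, take $G=J_j$ and let $\hat J$ be the sum of these quantities. Hoeffding's inequality gives $|\hat J-J(e)|\le C\sqrt{ns}$ except with probability $\epsilon^4/2$. Take $\kappa=\hat J+C\sqrt{ns}$ and $\kappa^*=J+2C\sqrt{ns}$.

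For the heralded source, treat the contribution of positions with $e_j\in\{0,f_j\}$ in the same way. The relevant function is $J_j$ on $\{0,f_j\}$ and zero elsewhere, and it is bounded by a constant. Let $N$ be the number of other positions. Each is recognized as such when $a_j=f_j$. If $N'$ are recognized in this way, the Chernoff bound gives $N\le6N'+Cs$ except with probability $\epsilon^4/2$. Add $b(6N'+Cs)$ to $\kappa$ and $b(6N+Cs)$ to $\kappa^*$. On the honest source $N=0$. ∎

For the streaming ensemble, the estimate is the cost of the cheapest explanation of $y$, with a surcharge for stretches so noisy that they could conceal further errors.

**Proposition 3.** Let $1\le m<n$, and put $\theta'=1$ for the heralded source. The streaming ensemble satisfies (1) with
$$\mathbb E\kappa^*\le\mathbb EJ+Cb^2n4^{-\theta'm}+Cb(m+s).$$

*Proof.* **The surcharge.** Let $\nu_j$ be the probability distribution proportional to $q_j^{1/(1+\theta')}$. There is a constant $\gamma\in(0,1/4)$ such that, on the honest source,
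$$\mathbb E\,\nu_j(e_j)^{-\theta'}\le2^{\theta'(1-4\gamma)} .$$
For a Pauli source, the left side equals $2^{\theta'H_{1/(1+\theta')}(\mu)}$, and this entropy is below one. For the heralded source, the left side tends to $(\sqrt\delta+\sqrt{1-\delta})^2<2$.

Below, $I$ ranges over intervals in $\{m+1,\dots,n\}$ and $w=|I|$. For $v\in\mathsf P^I$, write $\nu(v)=\prod_{j\in I}\nu_j(v_j)$ and $J(v)=\sum_{j\in I}J_j(v_j)$. Define
$$p(v)=\min\Big\{1,\ \frac{2^{-(1-3\gamma)w-2m}}{\nu(v)}\Big\},\qquad S(e)=\sum_I|I|\,p(e_I).$$
Since $\min\{1,z\}\le z^{\theta'}$,
$$\mathbb ES\le n4^{-\theta'm}\sum_{w\ge1}w2^{-\theta'\gamma w}\le Cn4^{-\theta'm}. \tag{2}$$

It remains to show the following for every fixed $f,e$. With probability at least $1-\epsilon^4$, every $e'$ with $y_U(e')=y_U(e)$ satisfies
$$J(e)\le\kappa^*(f,e'):=J(e')+Cb^2S(e')+Cb(m+s). \tag{3}$$
Then (1) holds with $\kappa(U,f,y)=\min\{\kappa^*(f,e'):y_U(e')=y\}$, and (2) gives the stated mean.

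**Undetected differences.** Follow $u\in\mathsf P^n$ through the circuit. The Pauli label on the memory starts as $g_m=(u_1,\dots,u_m)$. Gate $j$ maps $(g_{j-1},u_j)$ to a pair $(g_j,o_j)$. It maps zero to zero, and any fixed nonzero input to a uniform nonzero output. If $y_U(u)=0$, then every $o_j$ lies in $\{0,Z\}$.

Call a string $u\in\mathsf P^I$ an *excursion* on $I=[j_0,j_1]$ if, for some starting label $g_{j_0-1}$, this recursion has the following properties:

- $(g_{j_0-1},u_{j_0})\ne0$, and $g_{j_0-1}=0$ unless $j_0=m+1$;
- $o_j\in\{0,Z\}$ for all $j\in I$, and $g_j\ne0$ for $j_0\le j<j_1$;
- $g_{j_1}=0$ unless $j_1=n$.

This property depends only on the gates in $I$. If $y_U(u)=0$, then beyond position $m$ the string $u$ consists of excursions on disjoint intervals, with zeros elsewhere.

Suppose $I$ touches neither end. For a fixed string, each of the first $w-1$ gates meets its condition with probability $2(4^m-1)/(4^{m+1}-1)\le1/2$. The last does so with probability $1/(4^{m+1}-1)$. So the string is an excursion with probability at most $2^{-w-2m}$. This bound is multiplied by $4^m$ if $j_0=m+1$, and by $2\cdot4^m$ if $j_1=n$.

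**Counting.** Put $B=\sum_{w\ge1}w2^{-\gamma w}$ and $\zeta=\gamma^2/(4bB)<1$. Call $v\in\mathsf P^I$ *light* if $p(v)<\zeta$, and *cheap* if $J(v)\le J(e_I)+\gamma w$.

Both conditions bound $\nu(v)$ from below. Hence there are at most $\zeta2^{(1-3\gamma)w+2m}$ light strings and at most $2^{\gamma w}/\nu(e_I)$ cheap strings.

Call $I$ *dangerous* if $e_I+v$ is an excursion for some $v$ that is both light and cheap. Apart from the end factors, this has probability at most $2^{-2\gamma w}\min\{\zeta,p(e_I)\}$. Let $T_0$ be the largest total length of a family of disjoint dangerous intervals. Disjoint intervals are independent, and each end factor occurs at most once in a family. Summing over families gives
$$\mathbb E_U2^{\gamma T_0}\le2^{4m+1}\exp(M),\qquad M=\sum_I2^{-\gamma|I|}\min\{\zeta,p(e_I)\}.$$
By Markov's inequality, with probability at least $1-\epsilon^4$,
$$\gamma T_0\le2M+4m+4s+1. \tag{4}$$

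**Comparing costs.** Assume (4), and take any $e'$ with $y_U(e')=y_U(e)$. Sort the excursion intervals of $e+e'$ by the string $e'_I$. Those where it is light and cheap have total length at most $T_0$. Let $T_1$ be the total length of those where it is not light, so that $T_1\le S(e')/\zeta$. Let $T_2$ be the total length of the rest, where it is light but not cheap. Then
$$J(e)-J(e')\le b(m+T_0+T_1)-\gamma T_2. \tag{5}$$

On an interval that meets no excursion, $e$ and $e'$ agree. Each position lies in at most $w$ intervals of length $w$. Therefore
$$M\le S(e')+\zeta B(T_0+T_1+T_2).$$
Insert this in (4), and use $2\zeta B=\gamma^2/(2b)\le\gamma/2$. The result is
$$bT_0\le\frac{2b}\gamma\big(2S(e')+4m+4s+1\big)+\gamma(T_1+T_2).$$
On substitution in (5), the terms with $T_2$ cancel. Since $T_1\le S(e')/\zeta\le CbS(e')$, inequality (3) follows. ∎

To finish, apply Proposition 1 to the better of the two ensembles. In the streaming ensemble, use at most $\lceil(\log n)/\theta'\rceil$ qubits of the available memory. This keeps $m=O(s)$, and at that size the term $b^2n4^{-\theta'm}$ is already bounded. For $m=0$, Proposition 2 alone suffices. This proves Theorem 1.

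## 4 Limits on protocols with small memory

**Theorem 2.** Let $n$ be large and $2^{-n}\le\epsilon\le1/n$. Take any $\epsilon$ secure protocol in which Alice has memory $m$ in the sense of Definition 2. Bob's quantum operations are unrestricted.

1. For a Pauli source, if post-processing is standard,
$$nR-\mathbb EL\ge c\,2^{-\theta m}(m+2)^{-C}\sqrt{ns}-Cs .$$
2. For the heralded source, with arbitrary post-processing,
$$nR-\mathbb EL\ge2^{-C(m+1)}\sqrt{ns}-Cs .$$

### 4.1 Proof of Theorem 2

All probabilities in this section refer to the honest source. The first step bounds the key length in terms of the error that actually occurred.

**Proposition 4.** In both cases of Theorem 2 there is $\Delta\le Cs$ such that
$$\Pr(L+\iota>n+\Delta)\le4\epsilon .$$

*Proof.* Let Eve hold $f$ and the last register of $\sum_e\sqrt{\Pr(e\mid f)}\,|\Phi_e\rangle|e\rangle$. Let her measure $\lambda=\lfloor\iota(e)\rfloor$. This leaves a subnormalized vector $\Psi$ whose marginal on her register is at most $2^{-\lambda}\mathbf 1$.

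Call a triple $(\lambda,\ell,L)$ a *sector*. There are $O(n^5)$ sectors. Let $\rho$ and $\omega$ be the parts of the real and ideal outputs in one sector. Both have trace equal to its probability, and the distances $\frac12\|\rho-\omega\|_1$ sum to at most $\epsilon$.

In the standard case, trace out Bob's key and the ciphertext, and let $\rho'\le\rho$ be the part on which $x'=x$. In the heralded case, let $\rho'=\rho$. The main claim is
$$F(\rho',\omega)\le2^{(n-L-\lambda)/2}. \tag{6}$$
Fidelity adds over orthogonal blocks, so it suffices to prove this for fixed $f$ and fixed public randomness.

*Standard case.* Here $\omega\le2^{-\ell-\lambda}\mathbf 1$, so $F(\rho',\omega)\le2^{-(\ell+\lambda)/2}\operatorname{tr}\sqrt{\rho'}$.

Alice's measurement has rank one. Thus seed $z$ and raw key $x$ leave Bob and Eve with a vector $\Psi_{z,x}$, and $\sum_{z,x}\|\Psi_{z,x}\|^2\le1$. Let $M_{z,x}$ be Bob's effect for stopping after $k=\ell-L-k_0$ bits, announcing $\ell$ and estimating $x$, when he is sent the message belonging to $z,x$. For a fixed seed and a fixed $k$ bit message, the effects for different estimates sum to at most $\mathbf 1$. Hence $\sum_{z,x}\operatorname{tr}M_{z,x}\le2^{k_0+k+n}$.

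Regard $\Psi_{z,x}$ as a matrix between Bob's and Eve's spaces. By (T4) and Cauchy–Schwarz,
$$\operatorname{tr}\sqrt{\rho'}\le\sum_{z,x}\big\|\sqrt{M_{z,x}}\,\Psi_{z,x}\big\|_1\le\sum_{z,x}\sqrt{\operatorname{tr}M_{z,x}}\ \|\Psi_{z,x}\|_2\le2^{(k_0+k+n)/2}.$$
This proves (6).

*Heralded case.* Regard the seed as the outcome of measuring $k_0$ additional perfect pairs, and put $n'=n+k_0$. Use the eigenbasis of $\sigma_{f_j}$ for Bob's $j$-th qubit, and its conjugate for Alice's. Then
$$\Psi=2^{-n'/2}\sum_z|\bar z\rangle|z\rangle|\chi_z\rangle,\qquad\sum_z|\chi_z\rangle\langle\chi_z|\le2^{n'-\lambda}\mathbf 1 .$$
The effect for transcript $\xi$ and keys $a,a'$ is a product $A_{\xi,a}\otimes B_{\xi,a'}$. Let $\rho_\xi$ be Eve's operator for transcript $\xi$, and let $\rho_{\xi,a}$ be its part on which both keys equal $a$.

The fidelity $F(\rho_{\xi,a},\rho_\xi)$ is the trace norm of $(\sqrt{A_{\xi,a}}\otimes\sqrt{B_{\xi,a}}\otimes\sqrt{\rho_\xi})\Psi$, regarded as a matrix between the honest parties and Eve. The triangle inequality gives
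$$F(\rho_{\xi,a},\rho_\xi)\le2^{-n'/2}\sum_z\sqrt{\langle\bar z|A_{\xi,a}|\bar z\rangle\langle z|B_{\xi,a}|z\rangle\langle\chi_z|\rho_\xi|\chi_z\rangle}.$$
Let $P(\xi\mid z)$ be the probability of $\xi$ on the product input $|\bar z\rangle|z\rangle$. Apply Cauchy–Schwarz first to the sum over $a$, and then to the sum over $z$ and the transcripts of the sector:
$$\sum_{\xi,a}F(\rho_{\xi,a},\rho_\xi)\le\sum_{\xi,z}\sqrt{2^{-n'}P(\xi\mid z)}\sqrt{\langle\chi_z|\rho_\xi|\chi_z\rangle}\le2^{(n'-\lambda)/2}.$$
The left side is $2^{\ell/2}F(\rho,\omega)$, so (6) follows.

*Conclusion.* By (T4) and the triangle inequality,
$$\operatorname{tr}\rho'\le\tfrac12\|\rho-\omega\|_1+F(\rho',\omega).$$
Sum over the sectors with $L+\lambda>n+\Delta-1$. For $\Delta=Cs$ with $C$ large, the total is at most $2\epsilon$. This finishes the heralded case.

In the standard case, the event $x'\ne x$ remains. With $\ell>0$ it has probability at most $\epsilon$. With $\ell=0$, the inequality $L+\iota>n+\Delta$ forces $\iota>n+\Delta$. By Hoeffding's inequality this has probability at most $\exp(-c(nR+\Delta)^2/n)\le\exp(-4cR\Delta)\le\epsilon$. ∎

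The heralded part of this proof did not use Definition 2. It applies to all protocols with local operations and public discussion, which confirms that $R$ is the capacity of that source.

The next step concerns what Bob can learn about $\iota$. For real $t$, define a channel with complex weights on one qubit:
$$\mathcal N_t(A)=\sum_{f,e}\Pr(f,e)\,e^{it\iota(e)}\,|f\rangle\langle f|\otimes\sigma_eA\sigma_e .$$
Its diamond norm is at most one.

Also consider the following task on $w$ positions of the source: given $f$ and $(\sigma_e\otimes\mathbf 1)\psi$, name $e$. Let $\beta(w,r)$ be the infimum of the error probability over all unit vectors $\psi\in(\mathbb C^2)^{\otimes w}\otimes\mathbb C^r$ and all measurements.

**Proposition 5.** There are constants $c_0,t_0>0$ such that, for every projection $\Pi$ of rank at most $r$ on $w$ qubits and every $|t|\le t_0$,
$$\big\|\mathcal N_t^{\otimes w}(\Pi\,\cdot\,\Pi)\big\|_\diamond\le1-c_0t^2\beta(w,r)/w .$$

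*Proof.* Assume $t\neq0$ and write the norm as $1-\eta$. By (T3), it is attained on unit vectors $\psi,\psi'\in\operatorname{ran}\Pi\otimes\mathbb C^r$. Put $\psi_e=\sigma_e\psi$ and $\psi'_e=\sigma_e\psi'$. The variational formula for the trace norm gives unitaries $M_f$ with
$$1-\eta=\mathbb E\operatorname{Re}\,e^{it\iota(e)}\langle\psi'_e|M_f|\psi_e\rangle .$$
Equivalently, $d_f(e)=\|M_f\psi_e-e^{-it\iota(e)}\psi'_e\|$ satisfies $\mathbb E\,d_f(e)^2=2\eta$. These unitaries will be used to find $e$.

Call $a\in\mathsf P$ *admissible* at position $j$ if $\Pr(e_j=a\mid f_j)>0$. For both sources, the admissible elements form a subgroup. Fix an admissible $a$, let $\sigma$ be $\sigma_a$ on qubit $j$, and let $\tilde e$ be $e$ with $a$ added at position $j$.

There is a phase $\varphi$ such that $\sigma\psi_e=\varphi\psi_{\tilde e}$ and $\sigma\psi'_e=\varphi\psi'_{\tilde e}$. It is the same phase in both equations. Applying the definition of $d_f$ at $e$ and at $\tilde e$ therefore gives
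$$\big\|\sigma M_f^\dagger\sigma M_f\,\psi_e-e^{it(\iota(\tilde e)-\iota(e))}\psi_e\big\|\le d_f(e)+d_f(\tilde e). \tag{7}$$

For fixed $f,j,a$, the difference $\iota(\tilde e)-\iota(e)$ depends only on $e_j$. It lies in a finite set determined by the source. For $t_0$ small enough, distinct values give phases at distance at least $c|t|$.

Perform the projective measurement that groups the eigenvalues of the unitary $\sigma M_f^\dagger\sigma M_f$ by the nearest of these phases. By (7), on $\psi_e$ it returns the wrong value with probability at most
$$C\big(d_f(e)^2+d_f(\tilde e)^2\big)/t^2 .$$
Since $\Pr(e\mid f)\le C\Pr(\tilde e\mid f)$, the mean of this bound is at most $C\eta/t^2$.

Perform these measurements in sequence for all $j$ and all admissible $a$. By (T2), they are all correct except with probability $Cw\eta/t^2$. The correct values determine $e$. Indeed, each position has a unique most likely error $e^*$, because its entropy is below one. The value for $(j,a)$ is therefore smallest exactly when $a=e_j+e^*$. Hence $\beta(w,r)\le Cw\eta/t^2$. ∎

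**Proposition 6.**

1. For a Pauli source and every $m\ge0$, there is $w\le C(m+1)$ with $\beta(w,4^m)\ge4^{-\theta m}(m+2)^{-C}$.
2. For both sources and every $w\ge1$, $\beta(w,2^{w-1})\ge2^{-Cw}$.

*Proof.* For the first claim, let $\nu$ be the distribution proportional to $\mu^{1/(1+\theta)}$. Direct substitution, using $H_{1/(1+\theta)}(\mu)=1$, gives
$$D(\nu\|\mu)=\theta\,(H(\nu)-1).$$
Since $\nu\ne\mu$, it follows that $H(\nu)>1$.

Let $T\subseteq\mathsf P^w$ be a type class whose symbol counts are within one of $w\nu$. The usual estimates for types give
$$|T|\ge(w+1)^{-C}2^{wH(\nu)},\qquad\Pr(T)\ge(w+1)^{-C}2^{-\theta w(H(\nu)-1)} .$$
Take the least $w$ for which the first lower bound reaches $2^{w+2m+1}$. Then $w(H(\nu)-1)\le2m+C\log(m+2)$.

The errors in $T$ are equally likely. The probabilities of naming them correctly sum to at most the dimension $2^{w+2m}\le|T|/2$. Therefore $\beta(w,4^m)\ge\Pr(T)/2$, as required.

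For the second claim, the marginal $\rho$ of $\psi$ on the $w$ qubits has rank at most $2^{w-1}$. Thus
$$\sum_u(\operatorname{tr}\rho\sigma_u)^2=2^w\operatorname{tr}\rho^2\ge2,$$
and some $u\ne0$ has $|\langle\psi|\sigma_u|\psi\rangle|^2\ge4^{-w}$. For any measurement, the error probabilities on $\psi$ and $\sigma_u\psi$ then sum to at least $1-\sqrt{1-4^{-w}}\ge4^{-w}/2$. It remains to multiply by $\sum_f\min\{\Pr(f,0),\Pr(f,u)\}$. This is at least $(\min\mu)^w$ for a Pauli source and at least $(\delta/3)^w$ for the heralded source. ∎

Now define the slack in Proposition 4,
$$\Gamma=n+\Delta-\iota-L .$$

**Proposition 7.** Suppose Alice has memory $m$. Take any $w\ge1$ and put $V=c_0\lfloor n/w\rfloor\beta(w,4^m)/w$. Then $|\mathbb Ee^{it\Gamma}|\le e^{-Vt^2}$ for $|t|\le t_0$.

*Proof.* Condition on the seed, the public randomness and the raw key $x$. These are independent of $(f,e)$, because Alice's marginal is maximally mixed for every $\Phi_e$ and she has heard nothing from Bob. Bob holds $f$ and $\sigma_e\psi_x$, where $\psi_x$ is the normalized conjugate of Alice's measurement vector.

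That vector is a product of Kraus operators linked by systems of dimension at most $2^m$. An interval is joined to the rest by at most two such links. So the marginal of $\psi_x$ on any interval has rank at most $4^m$.

The rest of the protocol determines $L$ by a POVM $\{E_L\}$ on Bob's system. The operator $\sum_Le^{itL}E_L$ has norm at most one. Hence the conditional expectation of $e^{it(\iota+L)}$ has modulus at most
$$\big\|\mathcal N_t^{\otimes n}(|\psi_x\rangle\langle\psi_x|)\big\|_1 .$$
Choose $\lfloor n/w\rfloor$ disjoint intervals of length $w$. The support projections of their marginals leave $\psi_x$ unchanged. Insert these projections and apply Proposition 5 and (T3). The norm is at most
$$\big(1-c_0t^2\beta(w,4^m)/w\big)^{\lfloor n/w\rfloor}\le e^{-Vt^2}.$$
Averaging over the conditioning completes the proof. ∎

These propositions combine as follows. Put $W=\max\{\Gamma,0\}$. Proposition 4 gives $\Pr(\Gamma<0)\le4\epsilon$. Also $\Gamma\ge-Cn$ and $\epsilon\le1/n$. Therefore
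$$nR-\mathbb EL=\mathbb E\Gamma-\Delta\ge\mathbb EW-Cs . \tag{8}$$

Suppose first that $s\le t_0^2V$, and put $\tau=\sqrt{s/V}$. For $\tau/2\le|t|\le\tau$, Proposition 7 gives
$$|\mathbb Ee^{itW}|\le e^{-s/4}+8\epsilon\le e^{-s/5}.$$
Lemma 1 now yields
$$\mathbb Ee^{-\tau W}\le e^{-s/25}. \tag{9}$$
By Jensen's inequality, $\mathbb EW\ge\sqrt{Vs}/25$. So
$$nR-\mathbb EL\ge\sqrt{Vs}/25-Cs . \tag{10}$$
If instead $s>t_0^2V$, then $\sqrt{Vs}\le s/t_0$, and (10) follows from (8) alone.

For a Pauli source, take $w$ from the first part of Proposition 6. For the heralded source, take $w=2m+1$ and use the second part. Replacing $\lfloor n/w\rfloor$ by $n/w$ changes $\sqrt{Vs}$ by at most $C\sqrt s$. Thus (10) gives both bounds of Theorem 2.

## 5 Comparison with previous work

### 5.1 Memory needed for the scaling of two-universal hashing

The protocol of [1] has a standard form with memory $n$. Encrypt its two syndromes and keep all $n$ measured bits as key. This is secure by [1, Propositions 5 and 6], and the net length on acceptance is unchanged. The two theorems show how much memory is needed for a loss of the same order on an i.i.d. source.

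**Corollary 1.** Consider a Pauli source and standard protocols in which Alice has memory $m$. Let $\epsilon=n^{-a}$ for a fixed $a\ge1$, and fix $\eta\in(0,1)$.

1. If $m\le(1-\eta)\dfrac{\log n}{2\theta}$, every $\epsilon$ secure protocol has loss at least $n^{\eta/2-o(1)}$.
2. If $m\ge(1+\eta)\dfrac{\log n}{2\min\{\theta,1\}}$, some $\epsilon$ secure protocol has loss $O(\log(1/\epsilon))$.

*Proof.* Apply Theorem 2 for the first claim. Apply Theorem 1 with $\theta'=\min\{\theta,1\}/(1+\eta)$ for the second. ∎

The thresholds agree when $\theta\le1$, that is, when $H_{1/2}(\mu)\ge1$. For independent bit and phase flips at rate $\delta$, this condition is $2\sqrt{\delta(1-\delta)}\ge\sqrt2-1$. Both it and $R>0$ hold for $4.5\%\le\delta\le11\%$. The threshold is about $0.5\log n$ qubits at $\delta=4.51\%$, and about $\log n$ qubits at $\delta=7\%$.

The guarantees differ in one respect. The protocol of [1] delivers its key length for every error pattern of the tolerated weights. Theorem 1 is secure on every input, but its key length is an expectation over the honest source.

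### 5.2 Fixed length keys

The lower bound also holds for the fixed length task of [1]. It then covers all standard protocols with small memory, independently of their security proofs.

**Corollary 2.** Fix $\delta\in(0,1/2)$ with $2h(\delta)<1$. Let $r=\delta n$ be an integer and let $C\log n\le s\le n$. Suppose an $\epsilon$ secure standard protocol, in which Alice has memory $m$, gives net length at least $L_0$ with probability at least $1/2$ on every Bell state with $r$ bit flips and $r$ phase flips. Then
$$L_0\le n(1-2h(\delta))-c\,2^{-\theta m}(m+2)^{-C}\sqrt{ns}+Cs,$$
where $\theta$ belongs to independent bit and phase flips at rate $\delta$.

*Proof.* On that source, both weights equal $r$ with probability at least $(n+1)^{-2}$, and then $\iota=2nh(\delta)$. Put $G=nR+\Delta-L_0$. It follows that $\Pr(\Gamma\le G)\ge\frac12(n+1)^{-2}>4\epsilon$, so $G\ge0$ by Proposition 4. This suffices if $s>t_0^2V$. Otherwise (9) gives $\frac12(n+1)^{-2}e^{-\tau G}\le e^{-s/25}$, and hence $G\ge\sqrt{Vs}/50$. Choose $w$ as in the proof of Theorem 2. ∎

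## 6 Conclusion and open problems

For the sources and protocols considered here, at inverse polynomial security levels, constant quantum memory forces a square root loss and logarithmic memory removes it. For standard post-processing and $\theta\le1$, the required memory is determined to leading order.

The first open problem is to complete the trade-off. Between constant memory and the threshold, the two bounds have different powers of $n$. For Pauli sources with $\theta>1$, and for the heralded source, the threshold is determined only up to a constant factor.

The second is to enlarge the class of protocols. Proposition 7 uses the absence of feedback during Alice's measurement. For a Pauli source, Proposition 4 uses standard post-processing, and some restriction is needed there because other methods can exceed the hashing rate [22]. It is open whether the square root loss persists for such a source under arbitrary post-processing, relative to the optimal asymptotic rate.

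The third concerns implementation. The list of circuits is shown to exist but is not constructed, the classical decoding is not efficient, and the devices are assumed perfect. The constants have not been optimized, so the results give no numerical key length at a particular block size. It would be useful to know how much a few qubits of memory gain at the block sizes of satellite experiments.
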